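\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Short proofs of overtaking results for generic and for deterministic
finite Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Ashkenazi-Golan, Flesch, Predtetchinski and Solan showed that, in a generic
finite Markov decision process with a reachability objective, some pure
stationary strategy overtakes all other stationary strategies. Here generic
means that the transition probabilities are positive and lie outside a Lebesgue
null set. We give a short proof from first principles, consisting of a
compactness argument, a count of parameters and two geometric bounds.

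We then show that, in these generic processes, the same strategy overtakes every
strategy, stationary or not, that departs from it with positive probability
before the target is reached. This answers a question of those authors. We also
shorten the proof of their theorem on pure strategies in deterministic
processes. All three results carry over to safety objectives.

\bigskip
\noindent\emph{JEL classification:} C73.

\noindent\textbf{Keywords:} Markov decision process, overtaking, reachability,
safety, genericity.

\section{Introduction}

Suppose that a decision maker steers a finite Markov decision process (MDP)
towards a target state, and faces a deadline that is distant but unknown.
Ashkenazi-Golan, Flesch, Predtetchinski and Solan (2019), henceforth AFPS, rank
strategies in this situation by overtaking. One strategy overtakes another if,
for all but finitely many deadlines, it has a strictly better chance of arriving
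in time.

AFPS exhibit an MDP in which every strategy is overtaken by some other strategy.
Their main positive results concern generic MDPs (their Theorem~10) and
deterministic MDPs (their Theorem~4). Our primary aim is a simple proof of the
theorem on generic MDPs.\medskip

\noindent\textbf{Our contribution.}
(I) For reachability objectives we prove three statements.

(I.1) If every action has at most one possible successor besides the target,
then some pure stationary strategy is not overtaken, even weakly, by any pure
strategy (Theorem~\ref{det}). This is Theorem~4 of AFPS.

(I.2) In a generic MDP, one pure stationary strategy overtakes all other
stationary strategies, from every initial state (Theorem~\ref{gen}). This is
Theorem~10 of AFPS.

(I.3) In a generic MDP, that strategy in fact overtakes every strategy that
departs from it with positive probability before the target is reached
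(Theorem~\ref{all}). It is therefore strongly overtaking optimal. Whether such a
pure stationary strategy exists is the open problem in Section~8 of AFPS.

(II) We prove the same three statements for safety objectives, where the target
is to be avoided.\medskip

\noindent\textbf{Proof techniques.}
AFPS obtain (I.2) by comparing the spectra of the transition matrices of all
stationary strategies. They adapt hitting-time estimates of De Santis and
Spizzichino (2012), which rest on the Jordan form. They then pass to Perron
roots, prove a theorem on the Perron root of a mixture of two matrices that
differ in one row, and finish by induction on the rows. They state without proof
that pure stationary strategies generically have distinct Perron roots.

We work with a single positive vector $v$, which solves the optimality equation
\eqref{opt} below. Our only tool for comparisons is that positive transition
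probabilities turn a weak inequality between distinct vectors into a strict one.
Used once, this observation produces $v$. Used a second time, it shows that a
stationary strategy that ever chooses a suboptimal action is exponentially
worse. Ties between actions are non-generic because a tie imposes $m+1$
equations on $m$ unknowns. The proof needs no spectral theory, no hitting-time
comparison theorem and no induction on rows, and it includes the proof of
genericity.

Result (I.3) needs in addition the convergence theorem for positive Markov
chains. For (I.1) we keep the logarithmic payoffs and the Blackwell optimal
strategy of AFPS. A summability argument of a few lines replaces the analysis of
loops that they take from Flesch et al.\ (2017).\medskip

\noindent\textbf{Related literature.}
The only earlier proofs of (I.1) and (I.2) that we know are those of AFPS; our
numbering and comparisons refer to their arXiv version. The ingredients of our
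proof of (I.2) are classical. Equations of the type \eqref{opt} go back to
Bellman (1956). They underlie the optimization of the Perron root over matrices
with independently chosen rows, see Mandl (1967), Howard and Matheson (1972),
Blondel and Nesterov (2009) and Cvetkovi\'c and Protasov (2018). That theory
could replace the row-by-row part of the proof of AFPS, but it relies on the
Perron--Frobenius theorem, and genericity would remain to be proved.

Our Step~1 is the extremal argument of Wielandt (1950), applied directly to the
dynamic programming operator. Step~2 uses the easy case of Sard's theorem, and
the bounds in Step~3 are of the Collatz--Wielandt type. What we add is the
observation that these three elementary arguments give the whole theorem.

For additive costs, Leizarowitz (1996) studies overtaking through the optimality
equation, and Leizarowitz and Zaslavski (2007) show that minimizing actions are
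essentially unique for a Baire-generic MDP in the class they consider. Our
result (I.3) is in the same spirit. For multiplicative models, Rothblum (1984)
allows non-stationary strategies, under cumulative average criteria. We have not
found (I.3) in the literature.\medskip

\noindent\textbf{Organization of the paper.}
Section~2 fixes the notation. Section~3 proves (I.1). Section~4, which does not
depend on Section~3, proves (I.2) and then (I.3). Section~5 deals with safety,
and Section~6 with a consequence for games.

\section{The model}

\subsection{MDPs with a reachability objective}

\noindent\textbf{The model.}
The states are the elements of $X=\{1,\ldots,m\}$ together with a target $s^*$.
Each $s\in X$ has a finite nonempty action set $A(s)$, and action $a\in A(s)$
leads to state $z$ with probability $p(z|s,a)$. We write $s_t$ and $a_t$ for the
state and action in period $t=1,2,\ldots$, where $s_1\in X$, and
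$t^*=\inf\{t:s_t=s^*\}$. Play after $t^*$ is irrelevant, so we take $s^*$ to be
absorbing, with a single action.\medskip

\noindent\textbf{Strategies.}
A strategy selects a lottery over the available actions after every finite
history. It is \emph{pure} if all these lotteries are degenerate, and
\emph{stationary} if they depend on the current state alone. The law of the play
under strategy $\tau$ from $s_1=s$ is $\PP_{s\tau}$.\medskip

\noindent\textbf{Overtaking.}
Strategy $\sigma$ \emph{overtakes} $\tau$ at $s$ if
\begin{equation}\label{over}
\PP_{s\sigma}(t^*>t)<\PP_{s\tau}(t^*>t)
\end{equation}
for all large $t$. It \emph{weakly overtakes} $\tau$ at $s$ if \eqref{over}
holds for infinitely many $t$, and holds with $\le$ for all large $t$. A
strategy that no strategy weakly overtakes at $s$ is \emph{strongly overtaking
optimal} at $s$.\medskip

\noindent\textbf{Vectors.}
For $x,y\in\RR^m$, we write $x\ge y$ for a weak inequality in every coordinate
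and $x\gg y$ for a strict inequality in every coordinate. The extreme
coordinates of $x$ are $\min x$ and $\max x$, and $\one$ is the vector of ones.

\subsection{MDPs with a safety objective}

Here the decision maker wishes to stay away from $s^*$. All definitions are as
above, with the inequality in \eqref{over} reversed.

\section{Reachability objectives: Deterministic MDPs}

Following AFPS, call an MDP \emph{deterministic} if for every $s\in X$ and
$a\in A(s)$ there is at most one $z\in X$ with $p(z|s,a)>0$. Denote this state
by $\omega(s,a)$, and put $\omega(s,a)=s^*$ if there is none. We view each
action as an arrow from $s$ to $\omega(s,a)$. A pure strategy then follows one
path of arrows for as long as the target has not been hit.

\begin{theorem}\label{det}
A deterministic MDP with a reachability objective has a pure stationary strategy
$\sigma$ such that no pure strategy weakly overtakes $\sigma$ at any initial
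state.
\end{theorem}

We use the theorem of Blackwell (1962): in a finite MDP with real payoffs, some
pure stationary strategy maximizes the expected $\beta$-discounted payoff from
every state, for all $\beta<1$ close enough to $1$.

\begin{proof}
At states from which some path leads to $s^*$, let $\sigma$ take the first arrow
of a shortest such path. From these states $t^*\le m+1$ with probability one, so
$\sigma$ is not weakly overtaken there.

No arrow leaves the set $Y$ of the remaining states of $X$. Consider the MDP on
$Y$ that moves along the arrows with certainty and pays
$u(s,a)=-\log p(\omega(s,a)|s,a)$. On $Y$, let $\sigma$ be given by Blackwell's
theorem.

Fix $s\in Y$ and a pure strategy $\tau$. Let $d_t$ be the payoff in period $t$
on the path of $\tau$ minus that on the path of $\sigma$. Then $d_t$ takes only
finitely many values, and
\[
D_t:=d_1+\cdots+d_t=\log\frac{\PP_{s\sigma}(t^*>t+1)}{\PP_{s\tau}(t^*>t+1)}.
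\]
By the choice of $\sigma$, for all $\beta$ close to $1$,
\[
\sum_{t\ge1}\beta^tD_t=\frac1{1-\beta}\sum_{t\ge1}\beta^td_t\le0 .
\]
Suppose that $D_t\ge0$ for all $t\ge T$. Letting $\beta\uparrow1$ gives
$\sum_{t\ge T}D_t\le\sum_{t<T}|D_t|<\infty$. Hence $D_t\to0$, and so $d_t\to0$.
As $d_t$ takes finitely many values, it is eventually zero. Thus $D_t$ is
eventually constant, and the constant is $0$. So $\tau$ does not weakly overtake
$\sigma$ at $s$.
\end{proof}

\section{Reachability objectives: Generic MDPs}

Fix the states and the actions. An MDP is specified by the row vectors
\[
q(s,a)=(p(z|s,a))_{z\in X},\qquad s\in X,\ a\in A(s),
\]
and so by a point of $\RR^N$, where $N=m\sum_{s\in X}|A(s)|$. Call the MDP
\emph{positive} if all $q(s,a)\gg0$. A statement holds for \emph{generic} MDPs
if it holds for all positive MDPs outside a Lebesgue null subset of $\RR^N$. It
then holds almost surely whenever the transition probabilities are drawn from a
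joint density, as they are in AFPS.

\begin{theorem}\label{gen}
A generic MDP with a reachability objective has a pure stationary strategy
$\sigma$ that overtakes every stationary strategy $\tau\ne\sigma$ at every
initial state.
\end{theorem}

The strategy will be read off from the optimality equation
\begin{equation}\label{opt}
\lambda v(s)=\min_{a\in A(s)}q(s,a)\cdot v\quad\text{for all }s\in X,
\qquad \lambda>0,\quad v\gg0 .
\end{equation}
Call a solution $(\lambda,v)$ \emph{strict} if in each state $s$ exactly one
action, denoted $\sigma(s)$, attains the minimum. The theorem follows from three
steps.

\begin{itemize}
\item[Step 1:] In every positive MDP, equation \eqref{opt} has a solution.
\item[Step 2:] Outside a null set of MDPs, every solution is strict.
\item[Step 3:] In a positive MDP, the strategy $\sigma$ given by a strict
solution overtakes every other stationary strategy at every initial state.
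\end{itemize}

\noindent
Steps 1 and 3 rest on the following evident property of positive MDPs:
\begin{equation}\label{pos}
x\ge y\ \text{ and }\ x\ne y\quad\Longrightarrow\quad
q(s,a)\cdot x>q(s,a)\cdot y\ \text{ for all }s,a .
\end{equation}

\medskip
\noindent\textbf{Proof of Step 1:}
Put $(Fx)(s)=\min_a q(s,a)\cdot x$. Consider the pairs of a number
$\lambda\ge0$ and a probability vector $v$ such that $Fv\ge\lambda v$. A largest
coordinate of $v$ shows that $\lambda\le1$, so these pairs form a nonempty
compact set. Choose a pair with maximal $\lambda$, and let $w=Fv\gg0$.

If $w\ne\lambda v$, then \eqref{pos} gives $Fw\gg F(\lambda v)=\lambda w$. After
normalization, $w$ would then admit a larger $\lambda$. Hence
$\lambda v=Fv\gg0$, which is \eqref{opt}.

\bigskip
\noindent\textbf{Proof of Step 2:}
Suppose that some solution is not strict, and scale it so that $v(1)=1$. Every
state has a minimizing action and some state has two. So there is a set $J$ of
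$m+1$ state-action pairs such that
\[
p(1|s,a)=\lambda v(s)-\sum_{z=2}^m p(z|s,a)\,v(z)\qquad\text{for all }(s,a)\in J.
\]
This expresses $m+1$ coordinates of the MDP as polynomials in the other $N-m-1$
coordinates and the $m$ numbers $\lambda,v(2),\ldots,v(m)$. The MDP therefore
lies in the image of a polynomial map $\RR^{N-1}\to\RR^N$ that depends only on
$J$. Such an image is null,\footnote{The map is Lipschitz on each unit cube of
$\RR^{N-1}$. Cut the cube into $k^{N-1}$ equal cubes. The image of each has
volume $O(k^{-N})$, so the image of the unit cube has volume $O(1/k)$ for every
$k$.} and there are finitely many sets $J$.

\bigskip
\noindent\textbf{Proof of Step 3:}
For a stationary strategy $\tau$, let $Q_\tau$ be the $m\times m$ matrix whose
row $s$ is $\sum_a\tau(a|s)q(s,a)$. Then
$\PP_{s\tau}(t^*>t+1)=(Q_\tau^t\one)(s)$.

We have $Q_\sigma v=\lambda v$. For $\tau\ne\sigma$, strictness shows that
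$w=Q_\tau v$ satisfies $w\ge\lambda v$ and $w\ne\lambda v$. By \eqref{pos},
$Q_\tau w\gg Q_\tau(\lambda v)=\lambda w$, so $Q_\tau w\ge\mu w$ for some
$\mu>\lambda$. Since $w/\max w\le\one\le v/\min v$, we obtain
\begin{equation}\label{bounds}
\PP_{s\sigma}(t^*>t+1)\le\frac{v(s)}{\min v}\,\lambda^t,
\qquad
\PP_{s\tau}(t^*>t+1)\ge\frac{w(s)}{\max w}\,\mu^t .
\end{equation}
As $\mu>\lambda$, strategy $\sigma$ overtakes $\tau$ at every $s$. This proves
Step~3 and Theorem~\ref{gen}.\hfill$\Box$

\begin{remark}
The proof covers every MDP covered by the proof of AFPS, who assume positivity
and that the matrices $Q_\tau$ of the pure stationary strategies have distinct
spectral radii. Indeed, a solution that is not strict gives two such strategies
with $Q_\tau v=\lambda v$. For both, $Q_\tau/\lambda$ is similar to a stochastic
matrix, so both spectral radii equal $\lambda$.

The bounds \eqref{bounds} also give an explicit horizon, for which AFPS use the
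Jordan form. Strategy $\sigma$ is strictly better than $\tau$ on horizon $t+1$,
from every state, as soon as
$(\mu/\lambda)^t>(\max v\cdot\max w)/(\min v\cdot\min w)$.
\end{remark}

The same vector $v$ also handles non-stationary strategies. Say that $\tau$
\emph{departs from} $\sigma$ at the initial state $s$ if
$\PP_{s\tau}(t<t^*,\ a_t\ne\sigma(s_t))>0$ for some $t$.

\begin{theorem}\label{all}
Consider a positive MDP with a reachability objective in which \eqref{opt} has a
strict solution, as is the case generically. Let $\sigma$ be the corresponding
pure stationary strategy. At every initial state, $\sigma$ overtakes every
strategy that departs from it, and $\sigma$ is strongly overtaking optimal.
\end{theorem}

We use the convergence theorem for Markov chains (Kemeny and Snell (1960),
Chapter~IV): the powers of a stochastic matrix with positive entries converge to
a matrix whose rows all equal one probability vector $\pi$.

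\begin{proof}
Let $M=Q_\sigma/\lambda$, so that $Mv=v$. The matrix with entries
$M(s,z)v(z)/v(s)$ is positive and stochastic. The convergence theorem therefore
gives
\begin{equation}\label{conv}
M^t\one\to cv,\qquad\text{where }c=\sum_{z\in X}\pi(z)/v(z)>0 .
\end{equation}

Let $\tau$ depart from $\sigma$ at $s$. Define row vectors $x_t\ge0$ by
$x_t(z)=\lambda^{-t}\,\PP_{s\tau}(s_{t+1}=z)$ for $z\in X$ and $t\ge0$. Then
$x_t=x_{t-1}M+e_t$ for $t\ge1$, where
\[
e_t=\lambda^{-t}\sum_{z\in X}\sum_{a\in A(z)}\PP_{s\tau}(s_t=z,\,a_t=a)\,
\bigl[q(z,a)-q(z,\sigma(z))\bigr].
\]
By strictness, each of the finitely many brackets with $a\ne\sigma(z)$ has a
positive inner product with $v$, and the other brackets vanish. Hence there is
$C>0$ with $\|e_t\|_1\le C\,e_t\cdot v$ for all $t$. Because $\tau$ departs
from $\sigma$, the sum $G=\sum_{t\ge1}e_t\cdot v$ lies in $(0,\infty]$.

Iterating the recursion gives $x_t=x_0M^t+\sum_{k=1}^te_kM^{t-k}$. Multiplying
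by $v$ and by $\one$, we get
\begin{align}
x_t\cdot v&=v(s)+\sum_{k=1}^te_k\cdot v,\label{withv}\\
R_t:=x_t\cdot\one-(M^t\one)(s)&=\sum_{k=1}^te_k\cdot(M^{t-k}\one).\label{withone}
\end{align}
Since $\lambda^tR_t=\PP_{s\tau}(t^*>t+1)-\PP_{s\sigma}(t^*>t+1)$, we must show
that $R_t>0$ for large $t$.

Case 1: $G=\infty$. By \eqref{withv},
$x_t\cdot\one\ge(x_t\cdot v)/\max v\to\infty$. As $M^t\one$ is bounded,
$R_t\to\infty$.

Case 2: $G<\infty$. Then $\sum_k\|e_k\|_1<\infty$. By \eqref{conv} and dominated
convergence in \eqref{withone}, $R_t\to cG>0$.

Thus $\sigma$ overtakes $\tau$ at $s$. A strategy that does not depart from
$\sigma$ at $s$ gives $t^*$ the same law as $\sigma$ does. So no strategy weakly
overtakes $\sigma$ at $s$.
\end{proof}

\section{Safety objectives}

All three theorems hold for safety objectives, with a maximum in place of the
minimum in \eqref{opt}. We list the changes to the proofs.\medskip

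\noindent\textbf{Theorem~\ref{det}:}
Let $Y$ be the set of states at which an infinite path inside $X$ starts. From
any other state, every strategy has $t^*\le m+1$ with probability one, so the
choice of $\sigma$ there is immaterial. In $Y$, keep only the arrows that end in
$Y$; each state keeps at least one. A pure strategy whose path uses another
arrow hits the target within a bounded time, and so weakly overtakes no
strategy. For the remaining pure strategies, use the payoff
$u(s,a)=\log p(\omega(s,a)|s,a)$. This inverts the ratio in the formula for
$D_t$, and the rest of the argument is unchanged.\medskip

\noindent\textbf{Theorem~\ref{gen}:}
Define $F$ with a maximum. Step~1 uses only that $F$ is continuous, positively
homogeneous, strictly monotone in the sense of \eqref{pos}, and satisfies
$Fx\le(\max x)\one$ for $x\ge0$. So it is unchanged, and so is Step~2. In Step~3
we now have $0\ll w\le\lambda v$ and $w\ne\lambda v$, hence $Q_\tau w\le\mu w$
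for some $\mu\in(0,\lambda)$. The bounds \eqref{bounds} become
\[
\PP_{s\sigma}(t^*>t+1)\ge\frac{v(s)}{\max v}\,\lambda^t,
\qquad
\PP_{s\tau}(t^*>t+1)\le\frac{w(s)}{\min w}\,\mu^t .
\]

\noindent\textbf{Theorem~\ref{all}:}
Now $\|e_t\|_1\le-C\,e_t\cdot v$ and $G<0$. Since $x_t\ge0$, equation
\eqref{withv} gives $G\ge-v(s)$. So the argument of Case~2 always applies, and
$R_t\to cG<0$.

\section{Concluding remarks}

AFPS also ask about zero-sum games with perfect information, in which player~1
tries to reach $s^*$ and player~2 tries to avoid it. For generic transitions,
the solution they suggest exists. Define $F$ by a minimum at the states of
player~1 and by a maximum at those of player~2. Steps 1 and~2 apply as they
stand. They yield, generically, a strict solution $(\lambda,v)$, and with it a
pair of pure stationary strategies. Once either strategy is fixed,
$(\lambda,v)$ is a strict solution for the positive MDP that the other player
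faces. By Theorem~\ref{all} and its safety version, each of the two strategies
is strongly overtaking optimal against the other.

Theorem~\ref{all} does not extend to all MDPs, by Example~2 of AFPS. It also
makes no claim that one horizon works for all competitors: the period from which
$\sigma$ is strictly better may depend on $\tau$.

\section*{References}

\noindent Ashkenazi-Golan G, Flesch J, Predtetchinski A, Solan E (2019):
Reachability and safety objectives in Markov decision processes on long but
finite horizons. arXiv:1911.05578. Journal version: \emph{Journal of
Optimization Theory and Applications} 185 (2020).\medskip

\noindent Bellman R (1956): On a quasi-linear equation. \emph{Canadian Journal
of Mathematics} 8, 198--202.\medskip

\noindent Blackwell D (1962): Discrete dynamic programming. \emph{Annals of
Mathematical Statistics} 33, 719--726.\medskip

\noindent Blondel VD, Nesterov Y (2009): Polynomial-time computation of the
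joint spectral radius for some sets of nonnegative matrices. \emph{SIAM Journal
on Matrix Analysis and Applications} 31, 865--876.\medskip

\noindent Cvetkovi\'c A, Protasov VYu (2018): The greedy strategy for optimizing
the Perron eigenvalue. arXiv:1807.05099.\medskip

\noindent De Santis E, Spizzichino F (2012): Stochastic comparisons between
hitting times for Markov chains and words' occurrences. arXiv:1210.1116.\medskip

\noindent Flesch J, Predtetchinski A, Solan E (2017): Sporadic overtaking
optimality in Markov decision problems. \emph{Dynamic Games and Applications} 7,
212--228.\medskip

\noindent Howard RA, Matheson JE (1972): Risk-sensitive Markov decision
processes. \emph{Management Science} 18, 356--369.\medskip

\noindent Kemeny JG, Snell JL (1960): \emph{Finite Markov Chains}. Van Nostrand,
Princeton.\medskip

\noindent Leizarowitz A (1996): Overtaking and almost-sure optimality for
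infinite horizon Markov decision processes. \emph{Mathematics of Operations
Research} 21, 158--181.\medskip

\noindent Leizarowitz A, Zaslavski AJ (2007): Uniqueness and stability of
optimal policies of finite state Markov decision processes. \emph{Mathematics of
Operations Research} 32, 156--167.\medskip

\noindent Mandl P (1967): An iterative method for maximizing the characteristic
root of positive matrices. \emph{Revue Roumaine de Math\'ematiques Pures et
Appliqu\'ees} 12, 1317--1322.\medskip

\noindent Rothblum UG (1984): Multiplicative Markov decision chains.
\emph{Mathematics of Operations Research} 9, 6--24.\medskip

\noindent Wielandt H (1950): Unzerlegbare, nicht negative Matrizen.
\emph{Mathematische Zeitschrift} 52, 642--648.

\end{document}
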